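\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Real}{\mathbb R}
\newcommand{\Integer}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{Sharp sampling rates for interpolating neural networks with bounded weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
We determine how accurately a two-layer network with bounded weights and arbitrary width is specified by its values at $n$ points of a bounded Lipschitz domain in $\Real^d$. For ReLU, the worst-case squared error of an interpolating network has exact order $n^{-3/d}$ on a Cartesian grid, $(\log n/n)^{(d+2)/d}$ for independent uniform samples, and $n^{-(d+2)/d}$ for the best possible samples. No reconstruction method improves on the last rate. More generally, we show that the $L_p$ sampling numbers of the ReLU$^k$ variation ball have exact order $n^{-k/d-1/\max\{p,p_*\}}$ for every $p$ other than $p_*=2d/(d+1)$, where a logarithmic gap remains. Random samples are optimal for $p<p_*$, and we find their exact logarithmic loss for $p>p_*$.
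\end{abstract}}

\maketitle

\section{Introduction}

A bound on the weights of a two-layer ReLU network confines it to a ball in a function space that does not depend on the width \cite{Bach,Savarese,Ongie}. This space, known as the variation or Radon BV space, is now well understood from the viewpoint of approximation theory. Its approximation rates and metric entropy are known \cite{SiegelXu,Siegel}, and so is the optimal error of recovery from general linear measurements \cite{Winckelman}.

A network, however, is trained on point values. If it fits $n$ exact samples of a target and its weights stay bounded, how large can its error be, and where should the samples be placed?

Giryes \cite{Giryes} studied this question for band-limited targets. He stated a squared error bound $O(n^{-(d+2)/d})$ for samples on a $d$-dimensional grid, and conjectured the bound $O(n^{-3})$ for random samples when $d=1$. We will see that a network with three neurons contradicts the grid bound for $d\ge2$, and also the conjecture. Nevertheless, the exponent $(d+2)/d$ is the correct one once the grid is abandoned. For targets anywhere in a variation ball, we prove that the worst-case squared $L_2$ error is of order
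\begin{equation}\label{eq:summary}
\begin{array}{ll}
n^{-3/d}&\text{on a grid (Theorem~\ref{thm:grid})},\\[2pt]
(\log n/n)^{(d+2)/d}&\text{for random samples (Theorem~\ref{thm:random})},\\[2pt]
n^{-(d+2)/d}&\text{for optimally placed samples (Theorem~\ref{thm:optimal})}.
\end{array}
\end{equation}
Each line is both an upper and a lower bound.

The last two lines are our main contributions, and we prove them for all activations ReLU$^k$ and for errors in $L_p$. The first says that random samples give a squared error polynomially smaller than $1/n$ in every dimension, and that they outperform grids when $d\ge2$. The second identifies the sampling numbers of the variation ball with no logarithmic loss. Both rates change form at $p_*=2d/(d+1)$. At this single exponent our upper and lower bounds differ by a power of $\log n$.

\section{Related work}

For noisy data, Parhi and Nowak \cite{ParhiNowak} obtained the squared error rate $n^{-(d+3)/(2d+3)}$ on the ReLU variation ball, up to logarithms. The bounds of Parhi and Adcock \cite{ParhiAdcock} give the same rate for exact samples (see the account in \cite{Winckelman}). The general theorem of Srebro, Sridharan and Tewari \cite{SST} gives $O(\log^3 n/n)$ for interpolants of random samples. Apart from the statement in \cite{Giryes}, we know of no earlier bound for this class with exponent larger than one when $d\ge3$. Li, Shi and Zhou \cite{LiShiZhou} recently bounded the $L_2$ error of minimum-norm interpolation by $h^{(2k+1)/4}$, where $h$ is the fill distance. They work in a larger, weighted space, and their matching lower bound comes from a boundary effect.

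Winckelman \cite{Winckelman} showed that $n$ general linear measurements recover the ReLU ball with $L_2$ error of order $n^{-1/2-3/(2d)}$. By Theorem~\ref{thm:optimal}, point values are worse by a factor of exact order $n^{1/(2d)}$. For $p<p_*$, on the other hand, they achieve this exponent in $L_p$.

Two results for other function classes are close in form to ours. Voigtlaender \cite{Voigtlaender} determined, up to logarithms, the sampling numbers of the Fourier-analytic Barron spaces. The space of order $k+1$ is a proper subspace of the one considered here. His proof combines sparse uniform approximation with compressed sensing in the trigonometric system; see also \cite{JUV}. We also start from sparse uniform approximation, but have no orthonormal system. Krieg and Sonnleitner \cite{KriegSonnleitner} showed that random samples of Sobolev functions are either optimal or lose a logarithm, according to whether the typical or the largest gap controls the error. We use their idea of averaging the local gap size. In our setting gap sizes alone do not determine the error, as the grid shows.

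Several other ingredients are borrowed. Local polynomial reproduction is standard in scattered data approximation \cite{Wendland}. Lemmas~\ref{lem:level} and~\ref{lem:smallp} use covering and double-sampling arguments from learning theory \cite{AnthonyBartlett}, and the latter uses the completion procedure of Alon, Hanneke, Holzman and Moran \cite{AHHM}. What we add is the application of these arguments to rescaled local residuals of the network, one level set at a time, and a decoupling argument (Lemma~\ref{lem:decouple}) that removes the logarithm for a multiscale sample.

\section{Preliminaries on networks and sampling}

Fix integers $d,k\ge1$ and a bounded Lipschitz domain $\Omega\subset\Real^d$, such as a cube or a ball. Put
\[
p_*=\frac{2d}{d+1}\in[1,2).
\]
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $d,k,\Omega$ and the integrability exponents involved. The sample size $n$ is assumed sufficiently large. We write $|F|$ for Lebesgue measure, $B(x,r)$ for a closed ball, and $\cP_k$ for the polynomials of degree at most $k$.

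{\bf The domain.} Cubes are axis-parallel and half-open. An \emph{$r$-cell} is a cube $r(z+[0,1)^d)$ with $z\in\Integer^d$. We use two standard properties of Lipschitz domains, valid for all sufficiently small $r$ and a fixed $C_0\ge\sqrt d$:
\begin{itemize}
\item[(D1)] For each $x\in\Omega$, the set $\Omega\cap B(x,C_0r)$ contains an $r$-cell.
\item[(D2)] The $r$-neighborhood of $\partial\Omega$ has measure at most $Cr$.
\end{itemize}

{\bf Networks.} Let $\sigma(u)=u_+^k$, and let $\sigma_\theta(x)=\sigma(w\cdot x-b)$ for $\theta=(w,b)\in S^{d-1}\times\Real$. Denote by $\cB_M$ the set of functions on $\Real^d$ of the form
\begin{equation}\label{eq:class}
g=P+\int\sigma_\theta\,d\mu(\theta),\qquad P\in\cP_k,\quad \|\mu\|\le M,
\end{equation}
where $\mu$ is a signed measure with $\int|b|^k\,d|\mu|<\infty$ and $\|\mu\|$ is its total variation. Write $\cB=\cB_1$. This class is invariant under $g\mapsto r^{-k}g(z+r\,\cdot)$ for $r>0$ and $z\in\Real^d$. For $k=1$, a two-layer network whose weight matrices satisfy $\|W_1\|_F^2+\|W_2\|_F^2\le2M$ belongs to $\cB_M$, whatever its width and biases.

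{\bf Sampling error.} For a finite set $X\subset\Omega$ and $1\le p\le\infty$, define
\[
e_p(X)=\sup\{\|g\|_{L_p(\Omega)}:g\in\cB,\ g|_X=0\},\qquad e_p(n)=\inf_{\#X\le n}e_p(X).
\]
If a network $\phi\in\cB_M$ agrees on $X$ with a target $f\in\cB_{M'}$, then
\begin{equation}\label{eq:interp}
\|f-\phi\|_{L_p(\Omega)}\le(M+M')\,e_p(X).
\end{equation}
Conversely, if $g|_X=0$, then $g$ and $-g$ produce the same data. Hence no method using the values on $X$ has worst-case error below $e_p(X)$ on $\cB$. The $n$th sampling number of $\cB$, that is, the least worst-case error over all sets of $n$ points and all methods, therefore lies between $e_p(n)$ and $2e_p(n)$. Events below that quantify over $g\in\cB$ are analytic or coanalytic, so their probabilities are well defined.

{\bf Quoted results.} Besides standard probability inequalities, we use three theorems.
\begin{itemize}
\item[(T1)] \emph{Uniform approximation} \cite[Theorem 3]{Siegel}. Let $B$ be a ball and $g=\int\sigma_\theta\,d\mu$, where $\|\mu\|\le1$ and $\mu$ is carried by parameters whose hyperplanes $\{w\cdot x=b\}$ meet $B$. For each $m\ge1$ there is $g_m=\sum_{i=1}^ma_i\sigma_{\theta_i}$, with parameters of the same kind and $\sum|a_i|\le1$, such that $\|\partial^\alpha(g-g_m)\|_{L_\infty(B)}\le Cm^{-1/p_*}$ for $|\alpha|=k$.
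\item[(T2)] \emph{Packing of half-spaces} \cite{Haussler}, \cite[Lemma 5.14]{Matousek}. Let $\nu$ be a probability measure on $\Real^d$ and $0<\epsilon\le1$. A family of half-spaces with $\nu(H\triangle H')>\epsilon$ for all distinct members has at most $C\epsilon^{-d}$ members. (Half-spaces cut $O(m^d)$ subsets from $m$ points. General $\nu$ follows from the empirical case by the law of large numbers, and $d=1$ is elementary.)
\item[(T3)] \emph{Entropy of convex hulls} \cite{BallPajor}, \cite[Theorem 2.6.9]{VW}. Give $\Real^v$ the norm $(v^{-1}\sum a_i^2)^{1/2}$. Suppose a subset of $[-C,C]^v$ can be covered by $C\epsilon^{-V}$ balls of radius $\epsilon$ for all $0<\epsilon\le1$. Then its closed absolutely convex hull can be covered by $\exp(C'\epsilon^{-2V/(V+2)})$ balls of radius $\epsilon$ for all $\epsilon>0$, where $C'$ depends only on $C$ and $V$.
\end{itemize}

\section{The function space of networks with bounded weights}

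We collect three elementary facts about the class \eqref{eq:class}. The first describes its local regularity.

\begin{lem}\label{lem:local}
For $g\in\cB$ and $x\in\Real^d$ there is $P_x\in\cP_k$ such that $|g(y)-P_x(y)|\le|y-x|^k$ for all $y$, and $g-P_x$ is $k$-Lipschitz on $B(x,1)$.
\end{lem}

\emph{Proof.}
Subtract $(w\cdot y-b)^k$ from $\sigma_\theta(y)$ if $w\cdot x>b$, and subtract nothing otherwise. What remains is $\pm a(y)_+^k$, where $a$ is affine, $|\nabla a|=1$ and $a(x)\le0$. It satisfies both bounds, and we integrate with respect to $\mu$.
\hfill$\Box$

The second fact supplies smooth members of the class. It follows the Radon transform arguments of \cite{Ongie,MaoSiegelXu}, and its second bound is the Sobolev embedding of \cite{MaoSiegelXu}. Write $|\psi|_{H^s}^2=\int|\xi|^{2s}|\hat\psi(\xi)|^2d\xi$, where $\hat\psi(\xi)=\int\psi(x)e^{-ix\cdot\xi}dx$.

\begin{lem}\label{lem:smooth}
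Let $\psi\in C_c^\infty(\Real^d)$ and $s=k+(d+1)/2$. On $B(0,r)$, the function $\psi$ agrees with an element of $\cB_M$, where
\[
M\le\min\{C(\psi),\ C\sqrt r\,|\psi|_{H^s}\}
\]
and $C(\psi)$ does not depend on $r$.
\end{lem}

\emph{Proof.}
Fourier inversion in polar coordinates gives $\psi(x)=\int_{S^{d-1}}F_w(w\cdot x)\,dw$, with the real functions
\[
F_w(u)=\frac1{2(2\pi)^d}\int_\Real\hat\psi(\lambda w)|\lambda|^{d-1}e^{i\lambda u}d\lambda .
\]
Taylor's formula for $F_w$ at $-r$ gives a representation \eqref{eq:class} on $B(0,r)$ with
\[
M=\frac1{k!}\int_{S^{d-1}}\int_{-r}^r|F_w^{(k+1)}(b)|\,db\,dw .
\]
The functions $\lambda^{k+1}|\lambda|^{d-1}\hat\psi(\lambda w)$ and their first derivatives are bounded in $L_2(\Real)$ uniformly in $w$. Thus $F_w^{(k+1)}$ is bounded in $L_1(\Real)$, which proves the first bound. By Cauchy--Schwarz and Plancherel, $M^2\le Cr\int|\xi|^{2k+d+1}|\hat\psi|^2d\xi$, which is the second.
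\hfill$\Box$

The third fact brings the deep univariate ReLU networks of \cite{Giryes} into our setting. We claim no novelty for it; see \cite{NakhlehNowak} for the relation between deep and shallow variation classes.

\begin{prop}\label{prop:deep}
Let $d=k=1$. A finite ReLU network of any depth, with scalar output and weight matrices $W_i$, belongs to $\cB_M$ with $M=2\prod_i\|W_i\|_F$.
\end{prop}

\emph{Proof.}
For a continuous piecewise affine function $z$, list its slopes in order, append a zero at each end, and let $V(z)$ be the variation of this list. This seminorm vanishes on constants and equals $2$ on the identity. Passing to $z_+$ replaces by zero the slopes on each maximal interval where $z\le0$. The entry preceding such an interval is nonpositive and the entry following it is nonnegative, so $V(z_+)\le V(z)$. Layer $i$ therefore multiplies the Euclidean norm of the vector of seminorms of the neurons by at most $\|W_i\|_F$. Finally, $z\in\cB_{V(z)}$, by placing a neuron at each change of slope.
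\hfill$\Box$

\section{Error bounds from point samples}

The upper bounds use the samples in two roles. One part of the sample determines local polynomials and limits the height of the error. The other part limits the measure of the set on which the error reaches a given fraction of that height.

\subsection{A local representation of the network function}

By equivalence of norms on $\cP_k$, there is an integer $\kappa=\kappa(d,k)$ with the following property. If a cube $Q$ is split into $\kappa^d$ equal subcubes, every $P\in\cP_k$ oscillates by at most $\frac12\sup_Q|P|$ on each of them. Call $Q$ \emph{full} for a set $Y$ if each subcube meets $Y$. In that case choose one node of $Y$ in each subcube, and let $\Pi_Qg\in\cP_k$ be the least-squares fit to $g$ at the nodes. The map $\Pi_Q$ is linear, reproduces $\cP_k$, and satisfies
\begin{equation}\label{eq:fit}
\sup_Q|\Pi_Qg|\le2\kappa^{d/2}\max_{\text{nodes}}|g| .
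\end{equation}

Suppose each point $x$ of a bounded set $D$ is assigned a full cube $Q(x)\subset D\cap B(x,C_0\rho(x))$ of side $\rho(x)$, by a Borel map with finitely many values. The associated \emph{residual operator} on $D$ is
\[
Rg(x)=\rho(x)^{-k}\bigl(g(x)-\Pi_{Q(x)}g(x)\bigr).
\]

\begin{lem}\label{lem:residual}
The operator $R$ annihilates $\cP_k$ and has the form
\begin{equation}\label{eq:weights}
Rg(x)=\rho(x)^{-k}\sum_y\lambda_x(y)g(y),\qquad\sum_y|\lambda_x(y)|\le C,
\end{equation}
where $y$ runs over finitely many points of $D\cap B(x,C_0\rho(x))$. There is a constant $C_1\ge1$ such that $|Rg|\le C_1$ for $g\in\cB$. If also $g|_Y=0$, then $g=\rho^kRg$ on $D$, and
\begin{equation}\label{eq:height}
|g(x)|\le C_1r^k\quad\text{whenever $B(x,C_0r)$ contains a full cube of side $r$.}
\end{equation}
\end{lem}

\emph{Proof.}
By equivalence of norms, \eqref{eq:fit} extends, with a larger constant, from $Q(x)$ to the point $x$. This gives \eqref{eq:weights}. Applying \eqref{eq:weights} to $g-P_x$, with $P_x$ from Lemma~\ref{lem:local}, bounds $Rg(x)$. If $g|_Y=0$, then $\Pi_Qg=0$ for every full cube, and the remaining assertions follow.
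\hfill$\Box$

\subsection{Decay of the level sets of the residual}

The next lemma holds for every $t$ and $g$ at once. The number of cubes used by $R$ enters it only through a logarithm.

\begin{lem}\label{lem:level}
Let $D$ be $\Omega$ or $[0,1)^d$, let $N\ge2$, and let $R$ be a residual operator on $D$ with $\rho\ge1/N$. Let $Z$ consist of $m$ independent uniform points of $D$, where $1\le m\le N^d$. With probability at least $1-N^{-2d}$, for all $g\in\cB$ and $t>0$,
\[
\max_Z|Rg|\le\frac t8\quad\Longrightarrow\quad
|\{x\in D:|Rg(x)|>t\}|\le Ct^{-p_*}\frac{\log N}m .
\]
\end{lem}

\emph{Proof.}
The assertion is trivial for $t\ge C_1$. It is also trivial for $t\le N^{-d}$, since then $t^{-p_*}\ge m$. Fix a power of two $\tau\in[N^{-d}/2,C_1]$. We first construct a $\tau/4$-net $\mathcal G_\tau$ for $R\cB$ in the uniform norm on $D$, with
\begin{equation}\label{eq:net}
\log\#\mathcal G_\tau\le C\tau^{-p_*}\log N .
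\end{equation}

Fix a ball $B\supset D$. Neurons whose hyperplanes miss $B$ are polynomials on $B$ and are annihilated by $R$. We may thus assume that $g$ is as in (T1), and approximate it by a network $g_s$ with $s$ neurons. On $B$, the function $g-g_s$ differs from its Taylor polynomial of degree $k-1$ at $x$ by at most $Cs^{-1/p_*}|y-x|^k$. By \eqref{eq:weights},
\[
|R(g-g_s)|\le Cs^{-1/p_*}\le\tau/8
\]
for a suitable $s\le C\tau^{-p_*}$. Now round the coefficients and parameters of $g_s$ to $\epsilon$-nets of their compact ranges. This changes $g_s$ by at most $Cs\epsilon$ on $B$, and $Rg_s$ by at most $CN^ks\epsilon$. Take $\epsilon=c\tau/(sN^k)$. There are at most $(C/\epsilon)^{(d+2)s}$ rounded networks, and $\log(C/\epsilon)\le C\log N$. Their residuals form the net in \eqref{eq:net}.

For $G\in\mathcal G_\tau$ put $F_G=\{x\in D:|G(x)|>\tau/2\}$. The sample misses $F_G$ with probability at most $\exp(-m|F_G|/|D|)$. There are $O(\log N)$ values of $\tau$. Hence, for a large constant $K$, with probability at least $1-N^{-2d}$ every set $F_G$ missed by $Z$ satisfies
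\[
|F_G|\le|D|\,\frac{\log\#\mathcal G_\tau+K\log N}m\le C\tau^{-p_*}\frac{\log N}m .
\]
Given $g$ and $t$ with $\max_Z|Rg|\le t/8$, choose $\tau\le t<2\tau$ and $G\in\mathcal G_\tau$ within $\tau/4$ of $Rg$. Then $Z$ misses $F_G$, and $\{|Rg|>t\}\subset F_G$.
\hfill$\Box$

For $p<p_*$ the main contribution to the error comes from levels near $m^{-1/p_*}$, where we cannot afford the factor $\log N$. We replace the net by a combinatorial bound. Say that $x_1,\dots,x_v$ are \emph{$t$-shattered} if for every $I\subset\{1,\dots,v\}$ some $g\in\cB$ has $|Rg(x_i)|>t$ for $i\in I$ and $Rg(x_i)=0$ for $i\notin I$.

\begin{lem}\label{lem:shatter}
There is a constant $C_2\ge C_1^{p_*}$ such that, for every residual operator, a $t$-shattered set has at most $C_2t^{-p_*}$ points.
\end{lem}

\emph{Proof.}
Let $H_\theta=\{y:w\cdot y>b\}$. By Taylor's formula, $\sigma_\theta(y)$ is the sum of a polynomial in $y$ of degree at most $k-1$ and
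\[
k\,(w\cdot(y-x))^k\int_0^1(1-u)^{k-1}\,\mathbf 1_{H_\theta}(x+u(y-x))\,du .
\]
Insert this in \eqref{eq:weights} and expand the $k$th power. Since $|y-x|\le C_0\rho(x)$, we obtain
\[
R\sigma_\theta(x)=\sum_{|\alpha|=k}w^\alpha\,\nu_{x,\alpha}(H_\theta),
\]
where the signed measures $\nu_{x,\alpha}$ do not depend on $\theta$ and have total variation at most $C$.

Given $x_1,\dots,x_v$, put $a(\alpha,H)=(\nu_{x_i,\alpha}(H))_{i\le v}$ and $\nu=v^{-1}\sum_{i,\alpha}|\nu_{x_i,\alpha}|$. The mass of $\nu$ is at most $C$, and in the norm of (T3),
\[
\|a(\alpha,H)-a(\alpha,H')\|^2\le C\nu(H\triangle H').
\]
By (T2), these vectors can be covered by $C\epsilon^{-2d}$ balls of radius $\epsilon\le1$. The vectors $(Rg(x_i))_{i\le v}$, $g\in\cB$, lie in a fixed multiple of their closed absolutely convex hull. By (T3) with $V=2d$, they can be covered by $\exp(Ct^{-p_*})$ balls of radius $t/4$.

Greedy selection and Hoeffding's inequality give at least $e^{v/8}$ subsets of $\{1,\dots,v\}$ at mutual Hamming distances at least $v/4$. If the points are $t$-shattered, the corresponding vectors are more than $t/2$ apart. Thus $v/8\le Ct^{-p_*}$.
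\hfill$\Box$

\begin{lem}\label{lem:smallp}
Let $R$ be a residual operator on $\Omega$, and let $Z$ consist of $m\ge2$ independent uniform points of $\Omega$. With probability at least $1-m^{-2}$, every $g\in\cB$ with $Rg|_Z=0$ satisfies
\[
\|Rg\|_{L_q(\Omega)}\le C_q\,m^{-1/p_*}\qquad(1\le q<p_*).
\]
\end{lem}

\emph{Proof.}
Fix $v\in\{1,2,4,\dots\}$ with $v\le m$, and put $t_v=(C_2/v)^{1/p_*}$. Each $g\in\cB$ labels a point $0$ if $Rg=0$ there, labels it $1$ if $|Rg|>t_v$, and leaves it unlabeled otherwise. We claim that on any $2m$ points there is a family $\mathcal T$ of complete binary labelings such that each of these partial labelings extends to a member of $\mathcal T$, and
\begin{equation}\label{eq:complete}
\log\#\mathcal T\le Cv\log^2(2em/v).
\end{equation}

We recall the procedure of \cite{AHHM}. For a family $\cH$ of partial labelings, let $s(\cH)$ count the index sets on which it realizes all binary patterns. The empty set counts exactly when $\cH$ is nonempty. For the family of all our labelings, Lemma~\ref{lem:shatter} gives $s(\cH)\le(2em/v)^v$. Let $\cH_{i,a}$ consist of the members with label $a$ at $i$. Then
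\[
s(\cH_{i,0})+s(\cH_{i,1})\le s(\cH).
\]
Indeed, a set counted on the left omits $i$ and is counted on the right. If it is counted twice on the left, its union with $\{i\}$ is also counted on the right.

To complete a given labeling, scan $i=1,\dots,2m$, and predict the label $a$ that maximizes $s(\cH_{i,a})$, preferring $0$ in a tie. If the given label is $1-a$, output $1-a$ and replace $\cH$ by $\cH_{i,1-a}$. Otherwise output $a$ and keep $\cH$. The given labeling always remains in $\cH$, and each correction at least halves $s(\cH)$. So there are at most $u=\lfloor v\log_2(2em/v)\rfloor$ corrections, and their positions determine the output. As $u\ge v$, the number of outputs is at most $\sum_{j\le u}\binom{2m}j\le(2em/v)^u$. This proves \eqref{eq:complete}.

For a large constant $K$ let
\[
\epsilon_v=\frac Km\bigl(v\log^2(2em/v)+\log m\bigr).
\]
Suppose that some $g$ has $Rg|_Z=0$ and $|\{|Rg|>t_v\}|>\epsilon_v|\Omega|$. By Chebyshev's inequality, with probability at least $1/2$ a second independent sample of size $m$ has at least $\epsilon_vm/2$ points labeled $1$ by $g$. Some member of $\mathcal T$ is then zero on the first sample and has at least $\epsilon_vm/2$ ones on the second. Condition on the $2m$ points, and exchange the $i$th points of the two samples independently with probability $1/2$. A fixed labeling has the stated property with probability at most $2^{-\epsilon_vm/2}$. Our supposition therefore has probability at most $2\,\#\mathcal T\,2^{-\epsilon_vm/2}\le m^{-3}$.

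Outside an event of probability $m^{-2}$ we thus have, for all these $v$, all $g$ with $Rg|_Z=0$, and every $0<\gamma<1$,
\[
|\{|Rg|>t_v\}|\le\epsilon_v|\Omega|\le C_\gamma(v/m)^\gamma .
\]
Choose $q/p_*<\gamma<1$. Since $|Rg|\le t_1$, summation over the levels gives
\[
\int_\Omega|Rg|^q\le Cm^{-q/p_*}+C\sum_vv^{-q/p_*}(v/m)^\gamma\le Cm^{-q/p_*}.
\]
\hfill$\Box$

\subsection{Network error with grid samples}

Samples on a grid control the height of the error, but they can miss an entire slab.

\begin{thm}\label{thm:grid}
Let $X=\Omega\cap(z+h\Integer^d)$ with $h$ small, so that $n=\#X\asymp h^{-d}$. For $1\le p\le\infty$,
\[
e_p(X)\asymp h^{k+1/p}\asymp n^{-(k+1/p)/d}.
\]
\end{thm}

\emph{Proof.}
Every $\kappa h$-cell in $\Omega$ is full for $X$, so (D1) gives a residual operator with $\rho=\kappa h$. The function $R\sigma_\theta$ is bounded by $C_1$ and vanishes at distances greater than $C_0\kappa h$ from the hyperplane of $\theta$. Hence $\|R\sigma_\theta\|_{L_p(\Omega)}\le Ch^{1/p}$. Minkowski's inequality and Lemma~\ref{lem:residual} give the upper bound.

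For the lower bound, choose $b\in z_1+h\Integer$ so that the slab $b\le x_1\le b+h$ contains the center of a fixed ball in $\Omega$. The B-spline
\begin{equation}\label{eq:spline}
\phi_h(x)=\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\Bigl(x_1-b-\frac{jh}{k+1}\Bigr)_+^k
\end{equation}
belongs to $\cB_{2^{k+1}}$ and vanishes outside the open slab, hence on $X$. Its $L_p(\Omega)$ norm is of order $h^{k+1/p}$.
\hfill$\Box$

For $k=1$, the network \eqref{eq:spline} has three neurons and $\|W_1\|_F^2+\|W_2\|_F^2=9$. It fits the band-limited target $f=0$ on the grid, with squared error of order $n^{-3/d}$. Thus \cite[Theorem 8]{Giryes} does not hold for $d\ge2$. Its proof uses Fourier decay of order $d+1$, whereas the coefficients of this ridge function decay only quadratically along the first axis.

\subsection{Network error with random samples}

We first record lower bounds for arbitrary samples, by the usual method of hiding bump functions between the points.

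\begin{lem}\label{lem:lower}
If $X$ misses a cube of side $h$ contained in $\Omega$, then $e_p(X)\ge ch^{k+d/p}$. Moreover,
\[
e_p(n)\ge c\,n^{-k/d-1/\max\{p,p_*\}}\qquad(1\le p\le\infty).
\]
\end{lem}

\emph{Proof.}
Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. For $Q=z+[0,h)^d$ put $\psi_Q(x)=h^k\psi((x-z)/h)$. By the first bound in Lemma~\ref{lem:smooth} and scale invariance, $\psi_Q$ agrees on $\Omega$ with an element of $\cB_C$. This proves the first assertion.

If $\#X\le n$ and $h=cn^{-1/d}$ with $c$ small, then $X$ misses $n$ of the $h$-cells in $\Omega$. One of them gives $e_p(X)\ge cn^{-k/d-1/p}$. Let $g$ be the sum of $\psi_Q$ over all $n$ cells. Since the supports are disjoint, $\|g\|_{L_p}\ge ch^k$ and $|g|_{H^j}\le C_jh^{k-j}$ for integers $j\ge0$. H\"older's inequality extends the last bound to $s=k+(d+1)/2$. The second bound in Lemma~\ref{lem:smooth} now gives $e_p(X)\ge ch^{k+(d+1)/2}\ge cn^{-k/d-1/p_*}$.
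\hfill$\Box$

The free polynomial in \eqref{eq:class} plays no role in these lower bounds. After normalization the functions used are uniformly bounded on $\Omega$. Once we retain only neurons whose hyperplanes meet a fixed ball containing $\Omega$, their polynomial parts are bounded too. Such polynomials are themselves networks with bounded weights, because $u^k=u_+^k+(-1)^k(-u)_+^k$. All our rates therefore hold also for the variation ball defined without a polynomial term.

\begin{thm}\label{thm:random}
Let $X$ consist of $n$ independent uniform points of $\Omega$. With probability at least $1-Cn^{-2}$, simultaneously for all $p\ne p_*$,
\[
e_p(X)\asymp
\begin{cases}
n^{-\frac12-\frac{2k+1}{2d}},&1\le p<p_*,\\[3pt]
(\log n/n)^{\frac kd+\frac1p},&p_*<p\le\infty .
\end{cases}
\]
On the same event, the ratio of $e_{p_*}(X)$ to $(\log n/n)^{k/d+1/p_*}$ lies between $c$ and $C(\log n)^{1/p_*}$, and every $g\in\cB$ with $g|_X=0$ satisfies
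\begin{equation}\label{eq:weak}
\bigl|\{x\in\Omega:|g(x)|>t(\log n/n)^{k/d}\}\bigr|\le Ct^{-p_*}\frac{\log n}n\qquad(t>0).
\end{equation}
\end{thm}

\emph{Proof.}
Split $X$ into independent parts $Y$ and $Z$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. We use $Y$ to build a residual operator. Put $h_j=2^jn^{-1/d}$, and let $J$ be the least integer with $2^{Jd}\ge K\log n$, where $K$ is a large constant. For $0\le j\le J$, let $\Gamma_j$ count the $h_j$-cells in $\Omega$ that are not full for $Y$. A union bound over subcubes gives
\[
\mathbb E\Gamma_j\le Cn\exp(-c2^{jd}).
\]
Moving one sample point changes $\Gamma_j$ by at most one. By the Markov and bounded differences inequalities, with probability at least $1-Cn^{-2}$ we have $\Gamma_J=0$ and $\Gamma_j\le\mathbb E\Gamma_j+n^{2/3}$ for all $j<J$. Fix such a $Y$.

For $x\in\Omega$, take the least $j\ge0$ for which $\Omega\cap B(x,C_0h_j)$ contains a full $h_j$-cell. Let $Q(x)$ be the first such cell in a fixed order. By (D1),
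\begin{equation}\label{eq:rhomax}
n^{-1/d}\le\rho(x)\le h_J\le C(\log n/n)^{1/d}.
\end{equation}
If $\rho(x)>h_j$, then (D1) places $x$ within $C_0h_j$ of a cell counted by $\Gamma_j$. Thus $|\{\rho>h_j\}|\le C\Gamma_jh_j^d$, and for each finite $a>0$,
\begin{equation}\label{eq:rhomean}
\int_\Omega\rho^a\le Cn^{-a/d}\Bigl(1+\sum_{j<J}2^{j(a+d)}\bigl(e^{-c2^{jd}}+n^{-1/3}\bigr)\Bigr)\le C_an^{-a/d}.
\end{equation}

Now apply Lemma~\ref{lem:level}, with $N=n^{1/d}$, and Lemma~\ref{lem:smallp} to $Z$. If $g\in\cB$ vanishes on $X$, then $g=\rho^kRg$ and $Rg|_Z=0$. Lemma~\ref{lem:level} and \eqref{eq:rhomax} give \eqref{eq:weak}. We also have $|g|\le C(\log n/n)^{k/d}$, which is the upper bound for $p=\infty$. For finite $p\ge p_*$,
\[
\int_\Omega|g|^p\le C\Bigl(\frac{\log n}n\Bigr)^{kp/d}\int_0^Ct^{p-1}\min\Bigl\{1,t^{-p_*}\frac{\log n}n\Bigr\}dt .
\]
The last integral is $O(\log n/n)$ for $p>p_*$ and $O(\log^2n/n)$ for $p=p_*$. For $p<p_*$, choose $p<q<p_*$. H\"older's inequality, \eqref{eq:rhomean} and Lemma~\ref{lem:smallp} give
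\[
\|g\|_{L_p}\le\|\rho^k\|_{L_{pq/(q-p)}}\|Rg\|_{L_q}\le Cn^{-k/d-1/p_*}=Cn^{-\frac12-\frac{2k+1}{2d}} .
\]

The lower bound for $p<p_*$ is in Lemma~\ref{lem:lower}. For $p\ge p_*$, define $h$ by $h^d=|\Omega|\log n/(2n)$. There are at least $cn/\log n$ cells of side $h$ in $\Omega$, and each is empty with probability at least $cn^{-1/2}$. Their occupation numbers are negatively associated \cite{DubhashiRanjan}, so all are occupied with probability at most $\exp(-c\sqrt n/\log n)$. The first assertion of Lemma~\ref{lem:lower} completes the proof.
\hfill$\Box$

\subsection{Network error with optimally placed samples}

Filling the largest gaps of a random sample does not remove the logarithm from our estimate, since $\log N$ in \eqref{eq:net} pays for locating neurons in a domain that is $N$ cells wide. We would like to apply Lemma~\ref{lem:level} on smaller cubes and add the results. The difficulty is that one hyperplane can cross many cubes, so its weight would be counted many times. The next lemma shows that such hyperplanes can be discarded when the function has small local $L_2$ norm. Put $A=d+k+7$.

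\begin{lem}\label{lem:decouple}
Let $f\in\cB$, $L\ge1$ and $T\ge T_0(d,k)$. Let $\Lambda_1,\dots,\Lambda_s$, with $s\le T$, be cubes of side $L$ whose centers are at mutual distances at least $LT^A$. There are $g_i\in\cB_{M_i}$, with $\sum_iM_i\le C$, such that
\[
|f(x)-g_i(x)|\le CT^{-1/2}\bigl(1+\|f\|_{L_2(B(x,T^A))}\bigr)\qquad(x\in\Lambda_i).
\]
\end{lem}

\emph{Proof.}
Let $\mu$ represent $f$ as in \eqref{eq:class}. Denote the centers by $z_i$, and put $v_{ij}=(z_i-z_j)/|z_i-z_j|$ and $\delta=T^{-d-3}$. Fix a smooth even function $\eta:\Real\to[0,1]$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Define
\[
\beta(\lambda)=\eta(\lambda/T)-\eta(T\lambda),\qquad
\chi(w)=\prod_{i<j}\bigl(1-\eta(w\cdot v_{ij}/\delta)\bigr).
\]
Both functions are even and take values in $[0,1]$, and $\beta$ is supported in $1/T\le|\lambda|\le2T$. Define real Schwartz kernels $\Phi$, $\Psi$ and $E=\Phi-\Psi$ by
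\[
\hat\Phi(\xi)=\eta(|\xi|/T),\qquad\hat\Psi(\xi)=\beta(|\xi|)\,\chi(\xi/|\xi|).
\]
We treat in turn the three terms of
\[
f=(f-\Phi*f)+\Psi*f+E*f .
\]

For a Schwartz kernel $G$ we have $G*\sigma_\theta(x)=(G_w*\sigma)(w\cdot x-b)$, where $G_w$ is the univariate kernel with transform $\hat G(\lambda w)$. Let $\check\eta$ be the inverse transform of $\eta$, and put $\zeta=\check\eta*\sigma-\sigma$. Convolution with $\check\eta$ reproduces polynomials, $\check\eta$ decreases rapidly, and $\sigma$ is a polynomial on each half-line. Hence $|\zeta(u)|\le C/(1+|u|)$. Since $\Phi$ also reproduces polynomials, homogeneity of $\sigma$ gives
\begin{equation}\label{eq:high}
|f(x)-\Phi*f(x)|=\Bigl|\int T^{-k}\zeta(T(w\cdot x-b))\,d\mu\Bigr|\le CT^{-k}.
\end{equation}

The kernel $\Psi$ annihilates polynomials, so
\[
\Psi*f(x)=\int\chi(w)\varphi(w\cdot x-b)\,d\mu,\qquad
\varphi(u)=(\check\beta*\sigma)(u)=T^{-k}\zeta(Tu)-T^k\zeta(u/T).
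\]
In particular $|\varphi(u)|\le CT^{k+1}/|u|$. If $\chi(w)\ne0$, then $|w\cdot(z_i-z_j)|\ge\delta LT^A=LT^{k+4}$ for $i\ne j$. The sets
\[
\Theta_i=\{(w,b):\chi(w)\ne0,\ |w\cdot z_i-b|<LT^{k+4}/2\}
\]
are therefore disjoint. Put
\[
g_i(x)=\int_{\Theta_i}\chi(w)\varphi(w\cdot x-b)\,d\mu
=\int_{\Theta_i}\int_\Real\chi(w)\check\beta(u)\,\sigma_{(w,b+u)}(x)\,du\,d\mu .
\]
As $\|\check\beta\|_{L_1}\le2\|\check\eta\|_{L_1}$, we have $g_i\in\cB_{M_i}$ with $M_i=2\|\check\eta\|_{L_1}|\mu|(\Theta_i)$, and $\sum M_i\le C$. If $x\in\Lambda_i$, $\chi(w)\ne0$ and $(w,b)\notin\Theta_i$, then $|w\cdot x-b|\ge L(T^{k+4}-\sqrt d)/2\ge T^{k+4}/4$. Consequently
\begin{equation}\label{eq:middle}
|\Psi*f-g_i|\le CT^{-3}\quad\text{on }\Lambda_i .
\end{equation}

Finally,
\[
\hat E(\xi)=\eta(T|\xi|)+\beta(|\xi|)\bigl(1-\chi(\xi/|\xi|)\bigr)
\]
takes values in $[0,1]$. It is supported in the union of $B(0,2/T)$ and the slabs $\{|\xi|\le2T,\ |\xi\cdot v_{ij}|\le4T\delta\}$. This union has measure at most $C(T^{-d}+T^{d+2}\delta)\le C/T$. By Plancherel, $\|E\|_{L_2}\le CT^{-1/2}$.

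The product defining $\chi(\xi/|\xi|)$ has at most $T^2$ factors. On $|\xi|\ge1/T$, each is bounded by one and has derivatives of order $j$ bounded by $C_j(T/\delta)^j$. By the Leibniz rule, the derivatives of $\hat E$ of order $j$ are bounded by $C_j(T^3/\delta)^j\le C_jT^{(A-1)j}$. Integration by parts gives $|E(y)|\le C_j(T^{A-1}/|y|)^j$. With $j=A(d+k)+1$ this yields
\[
\int_{|y|>T^A}|E(y)|\,|y|^k\,dy\le CT^{A(d+k)-j}=C/T .
\]
Write $a=\|f\|_{L_2(B(x,T^A))}$. The polynomial $P_x$ of Lemma~\ref{lem:local} has $L_2(B(x,1))$ norm at most $C(1+a)$. Hence $|f(x-y)|\le C(1+a)|y|^k$ for $|y|\ge1$. Using Cauchy--Schwarz on $|y|\le T^A$ and the tail bound elsewhere, we obtain
\[
|E*f(x)|\le CT^{-1/2}a+C(1+a)/T .
\]
Together with \eqref{eq:high} and \eqref{eq:middle}, this proves the lemma.
\hfill$\Box$

We can now prove the main theorem.

\begin{thm}\label{thm:optimal}
For all $1\le p\le\infty$ with $p\ne p_*$,
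\[
e_p(n)\asymp n^{-\frac kd-\frac1{\max\{p,p_*\}}},
\]
and a single set of at most $n$ points attains the upper bound for all these $p$. In particular, for ReLU networks,
\[
e_2(n)^2\asymp n^{-(d+2)/d}\qquad\text{in every dimension }d .
\]
For $p=p_*$, the lower bound holds as stated and the upper bound holds with an additional factor $(\log n)^{k/d+2/p_*}$.
\end{thm}

\emph{Proof.}
The lower bounds are in Lemma~\ref{lem:lower}. For the upper bounds it suffices to construct a set of $O(n)$ points. It will contain a set $X^0$ satisfying the conclusions of Theorem~\ref{thm:random}, which settles $p\le p_*$. To treat $p>p_*$, put $N=n^{1/d}$ and work in the dilated domain $U=N\Omega$.

{\bf Step 1: The sample.} Every $1$-cell is full for $Y=\kappa^{-1}\Integer^d$. On any $2^j$-cell $\Lambda$, $j\ge1$, let $R$ be the residual operator for which $Q(x)$ is the $1$-cell containing $x$. Rescale $\Lambda$ to $[0,1)^d$ and apply Lemma~\ref{lem:level}, with $2^j$ in place of $N$ and $m=\lceil2^{jd}/j^2\rceil$. Scaling back, we obtain a set $Z_\Lambda\subset\Lambda$ of at most $m$ points such that, for all $M\ge0$, $g\in\cB_M$ and $t>0$,
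\begin{equation}\label{eq:block}
\max_{Z_\Lambda}|Rg|\le\frac t8\quad\Longrightarrow\quad
|\{x\in\Lambda:|Rg(x)|>t\}|\le Cj^3(M/t)^{p_*}.
\end{equation}
Let $h=N^{-1/(2d)}$, and let $X\subset U$ be the union of
\begin{itemize}
\item[(a)] the set $NX^0$;
\item[(b)] the set $Y\cap U$;
\item[(c)] the sets $Z_\Lambda$ for all $2^j$-cells $\Lambda\subset U$ and all $j\ge1$;
\item[(d)] the points of $hY\cap U$ within distance $2\sqrt N$ of $\partial U$.
\end{itemize}
Parts (a) and (b) have $O(n)$ points. Part (c) has at most $|U|\sum_j(j^{-2}+2^{-jd})\le Cn$ points. By (D2), part (d) has at most $CN^{d-1/2}h^{-d}=Cn$ points.

Fix $f\in\cB$ vanishing on $X$. Part (a), \eqref{eq:weak} and the inequality $kp_*/d\le k$ give
\begin{equation}\label{eq:crude}
|\{x\in U:|f(x)|>t\}|\le Ct^{-p_*}(\log N)^{k+1}.
\end{equation}
Parts (b) and (d), together with (D1) and \eqref{eq:height}, give, for $x\in U$,
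\begin{equation}\label{eq:sup}
|f(x)|\le C,\qquad\text{and}\qquad|f(x)|\le CN^{-1/(2d)}\ \text{ if }\operatorname{dist}(x,\partial U)\le\sqrt N .
\end{equation}
We will remove the dependence on $N$ from \eqref{eq:crude}, by proving that
\begin{equation}\label{eq:goal}
|\{x\in U:|f(x)|>2t\}|\le Ct^{-p_*}\log^{2k+5}(1/t)\qquad(0<t\le t_0),
\end{equation}
where $t_0$ is a small constant independent of $N$ and $f$. Integration of \eqref{eq:goal}, with \eqref{eq:sup}, gives $\|f\|_{L_p(U)}\le C$ for $p>p_*$. By scale invariance this means $e_p(N^{-1}X)\le CN^{-k-d/p}$, as required.

{\bf Step 2: A local $L_2$ bound.} Fix $t\le t_0$. Let $T=2^\ell$ be the least power of two with $T\ge t^{-d-3}$, so that $\ell\asymp\log(1/t)$. If $N\le T^{4A(\ell+2)}$, then $\log N\le C\ell^2$, and \eqref{eq:crude} implies \eqref{eq:goal}. Assume from now on that $N>T^{4A(\ell+2)}$, and put
\[
F=\{x\in U:|f(x)|>t\},\qquad L_a=T^{Aa}\quad(1\le a\le\ell+2).
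\]
We have $CN^{-1/(2d)}\le C/T<t$. By \eqref{eq:sup}, the distance from $F$ to $\partial U$ is thus at least $\sqrt N>L_{\ell+2}^2$. Every $L_a$-cell that meets $F$ therefore lies in $U$, together with its neighborhood of radius $(1+\sqrt d)T^A$.

Let $x$ belong to such a cell. The ball $B(x,T^A)$ meets at most $3^d$ cells of side $L_1=2^{A\ell}$, all contained in $U$. On each of them $Rf=f$, and \eqref{eq:block} applies to $f$ at every level. Since $p_*<2$ and $|f|\le C$,
\begin{equation}\label{eq:energy}
\|f\|_{L_2(B(x,T^A))}^2\le C\ell^3\int_0^C\tau^{1-p_*}d\tau\le C\ell^3 .
\end{equation}

{\bf Step 3: Separated cells.} Let $1\le a\le\ell+1$. Let $\Lambda_1,\dots,\Lambda_s$, with $s\le T$, be $L_a$-cells that meet $F$ and whose centers are at mutual distances at least $L_{a+1}$. Take $g_i\in\cB_{M_i}$ from Lemma~\ref{lem:decouple}. By that lemma, \eqref{eq:energy} and \eqref{eq:weights},
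\[
|f-Rg_i|=|R(f-g_i)|\le CT^{-1/2}\ell^{3/2}\le Ct^2\ell^{3/2}\le t/16\quad\text{on }\Lambda_i,
\]
provided $t_0$ is small. Thus $|Rg_i|\le t/16$ on $Z_{\Lambda_i}$, while $|Rg_i|>t/2$ on $F\cap\Lambda_i$. Apply \eqref{eq:block} at level $t/2$, with $j=A\ell a\le C\ell^2$. Because $p_*\ge1$ and $\sum M_i\le C$,
\begin{equation}\label{eq:separated}
\sum_{i=1}^s|F\cap\Lambda_i|\le C\ell^6t^{-p_*}\sum_{i=1}^sM_i^{p_*}\le C\ell^6t^{-p_*}.
\end{equation}

{\bf Step 4: Arbitrary cells.} Let $S$ be any family of at most $T$ cells of side one that meet $F$. We cover it by a few separated families, using the counting argument behind heavy-path decompositions of trees \cite{SleatorTarjan}. For $1\le a\le\ell+1$, consider each $L_{a+1}$-cell containing a member of $S$, and mark one of its $L_a$-cells that contains the most members of $S$.

Follow a member of $S$ through its ancestors of sides $L_1,\dots,L_{\ell+2}$. Whenever an ancestor is unmarked, the next one contains at least twice as many members of $S$. Since $2^{\ell+1}>T$, every member of $S$ lies in a marked cell.

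Group the marked cells according to $a$ and to the index in $\Integer^d$, modulo $2$, of the $L_{a+1}$-cell containing them. There are at most $2^d(\ell+1)$ groups. Each has at most $T$ cells, at mutual distances at least $L_{a+1}$. Applying \eqref{eq:separated} to each group gives
\begin{equation}\label{eq:few}
\sum_{Q\in S}|F\cap Q|\le C\ell^7t^{-p_*}.
\end{equation}

{\bf Step 5: Counting the cells.} Suppose $x\in U$ and $|f(x)|>2t$. Then $B(x,1)\subset U$. By \eqref{eq:sup} and Lemma~\ref{lem:local}, the polynomial $P_x$ is bounded on this ball, and so $f$ is $C$-Lipschitz there. Hence $B(x,ct)\subset F$, and the $1$-cell $Q$ containing $x$ satisfies $|F\cap Q|\ge ct^d$.

If $T$ distinct $1$-cells contained such points, \eqref{eq:few} would give
\[
ct^{-3}\le cTt^d\le C\ell^7t^{-p_*},
\]
which is false for $t\le t_0$ when $t_0$ is small. There are therefore fewer than $T$ such cells. Taking $S$ to consist of all of them in \eqref{eq:few} proves \eqref{eq:goal}.
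\hfill$\Box$

\subsection{Consequences for band-limited functions}

A band-limited target is smooth. After multiplication by a cutoff, Lemma~\ref{lem:smooth} shows that it agrees on $\Omega$ with a member of some $\cB_{M'}$. By \eqref{eq:interp}, the upper bounds in \eqref{eq:summary} hold for every two-layer ReLU network with bounded weights that fits its samples, however the network was trained.

For $d=1$, Proposition~\ref{prop:deep} extends this conclusion to ReLU networks of any depth with $\prod_i\|W_i\|_F$ bounded. Their squared error on random samples is $O((\log n/n)^3)$ with high probability, and no condition number enters the bound. The logarithm cannot be dropped. The proof of Theorem~\ref{thm:random} finds an empty interval of length $h\asymp\log n/n$, and the network \eqref{eq:spline} placed in that interval fits $f=0$ with squared error of order $h^3$. Thus \cite[Conjecture 6]{Giryes} fails for these networks by exactly a factor of order $\log^3n$, in agreement with the behavior of Sobolev classes \cite{KriegSonnleitner}.

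\section{Conclusion}

We have found the worst-case error of interpolation by two-layer ReLU$^k$ networks with bounded weights, for grid samples, random samples and optimal samples. For ReLU, the squared error $n^{-(d+2)/d}$ is attainable and cannot be improved on the variation ball. Random samples come within an explicit logarithmic factor of it. Grids lose a power of $n$ when $d\ge2$, because a few parallel neurons can hide between two layers of points.

Some questions remain. At $p=p_*$ the sampling numbers are determined only up to logarithms, except for $d=1$, where Theorem~\ref{thm:grid} matches Lemma~\ref{lem:lower}. The optimal sample is obtained by a probabilistic argument, and we have not tracked the dependence of the constants on $d$. Our multivariate proofs rely on the representation \eqref{eq:class} and do not cover deeper networks.

\end{document}
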